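\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bsig}{\boldsymbol{\sigma}}

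\title{A one-sided proof of the Bismut--Elworthy--Li\\ representation of the score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The score estimator of Sun, Nguyen, Jiang, Chu and Li rests on a Bismut--Elworthy--Li formula for the gradient of a Fokker--Planck density. We give a short proof of this formula, for time-dependent coefficients, multiplicative noise and a bounded continuous initial density. Both sides of the formula are linear in the direction of differentiation, so it is enough to prove an inequality. Because a density is nonnegative, that inequality follows from one It\^o computation, Fatou's lemma and $e^z\ge1+z$. The same computation gives the Feynman--Kac representation of the density. The proof uses no Malliavin calculus, Girsanov theorem, Markov property, gradient estimate or smoothing of the data, and it needs exponential integrability only at the query point.
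\end{abstract}

\section{Introduction}

To evaluate the score
\[
\mathbf{s}(t,\bx)=\frac{\nabla p(t,\bx)}{p(t,\bx)}
\]
of a diffusion at a chosen point, one needs both its density and the gradient of that density. \citet{sun2026} obtain the two from a single auxiliary diffusion and use the resulting estimates as labels for training score networks. Their main result, Theorem~2.2 of that paper, is the second of the identities
\[
p(t,\bx)=\E[G],\qquad \nabla p(t,\bx)=\E[G\,\bH],
\]
where $G$ is a Feynman--Kac payoff and $\bH$ is a Bismut--Elworthy--Li (BEL) weight. The first identity is the reverse representation of \citet{milstein2004}.

Gradient formulas of this kind go back to \citet{bismut1984}, and \citet{sun2026} prove theirs by Malliavin calculus. The simplest earlier proofs that we know are the martingale argument of \citet{elworthy1994}, whose formula~(11) already contains the weight $\bH$, and its local versions \citep{thalmaier1997,thompson2019}. These arguments follow $\nabla p$ along the diffusion. Their algebra is brief, and most of the work lies in justifying it: one either differentiates under the expectation for smooth data and then removes the smoothness, or shows that a signed local martingale containing $\nabla p$ is a true martingale. Another route is coupling by change of measure \citep{arnaudon2006,wang2010,guillin2012}. There the work lies in showing that a stochastic exponential is a true martingale and that its difference quotients are uniformly integrable.

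In this work, we avoid these steps by proving only an inequality. For each direction $\bv$ we construct random variables $A^\eps_t$, converging in $L^2$ to $\bv\cdot\bH$ as $\eps\downarrow0$, such that
\begin{equation}\label{eq:idea}
p(t,\bx+\eps\bv)\;\ge\;\E\bigl[G\,e^{\eps A_t^\eps}\bigr]\;\ge\;p(t,\bx)+\eps\,\E\bigl[G\,A_t^\eps\bigr].
\end{equation}
The first step is Fatou's lemma for a nonnegative local martingale, and the second is $e^z\ge1+z$. Neither requires an estimate on $e^{\eps A_t^\eps}$. It follows that $\bv\cdot\nabla p\ge\bv\cdot\E[G\bH]$, and replacing $\bv$ by $-\bv$ gives equality.

The ingredients have precedents. The coupling behind $A^\eps_t$ pulls one path onto another with a drift whose rate blows up at the final time, as in \citet{wang2011}. A closely related damped perturbation is used by \citet{ni2025}, who recovers Bismut's formula from it. Bounding a solution by testing one control is the easy half of variational formulas such as that of \citet{boue1998}. Reading off a derivative from a lower bound that touches the function is the envelope argument of \citet{benveniste1979}. Our contribution is to use the coupling in this one-sided way, which we have not found in earlier proofs of the BEL formula.

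\section{Methodology}\label{sec:method}

\subsection{Probabilistic lower bound for the density}\label{sec:bound}

Consider the diffusion
\begin{equation*}
d\bX_t=\mathbf{f}(t,\bX_t)\,dt+\bsig(t,\bX_t)\,d\bW_t,\qquad \bX_0\sim p_0,
\end{equation*}
in $\R^d$, driven by an $m$-dimensional Brownian motion independent of $\bX_0$. Put $\ba=\bsig\bsig^\top$ and $\bsig^+=\bsig^\top\ba^{-1}$, so that $\bsig\bsig^+=\mathbf{I}_d$. The Fokker--Planck equation for the density $p(t,\cdot)$ of $\bX_t$ reads
\begin{equation}\label{eq:fpe}
\partial_tp=\bbeta\cdot\nabla p+\tfrac12\operatorname{tr}(\ba\nabla^2p)+c\,p,\qquad p(0,\cdot)=p_0,
\end{equation}
with
\[
\beta_i=-f_i+\sum_j\partial_ja_{ij},\qquad c=-\nabla\cdot\mathbf{f}+\frac12\sum_{i,j}\partial_i\partial_ja_{ij}.
\]
Our hypotheses (A1)--(A4) are listed in Appendix~\ref{app:assumptions}, where we also match them with those of \citet{sun2026}.

Fix a query point $(t,\bx)\in(0,T]\times\R^d$. All processes below are indexed by $s\in[0,t]$. \emph{Coefficients are always evaluated at time $t-s$, and we omit this argument.} The auxiliary diffusion and its payoff are
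\begin{gather}
d\bY_s=\bbeta(\bY_s)\,ds+\bsig(\bY_s)\,d\bW_s,\qquad \bY_0=\bx,\label{eq:Y}\\
C_s=\int_0^sc(\bY_r)\,dr,\qquad G=p_0(\bY_t)\,e^{C_t}.\notag
\end{gather}

Fix also a direction $\bv\in\R^d$ and $\eps\in[0,1]$. We want a second path that starts at $\bx+\eps\bv$ and ends at $\bY_t$, so that both paths see the same value of $p_0$. We take it in the form
\[
\bZ^\eps_s=\bY_s+\eps h_s\bV^\eps_s,\qquad h_s=\frac{t-s}{t}.
\]
For $F\in\{\bbeta,\bsig,c\}$, introduce the difference quotient
\begin{equation}\label{eq:quotient}
F^\eps_s(\bz)=\frac{F(\bY_s+\eps h_s\bz)-F(\bY_s)}{\eps h_s}
=\int_0^1(\bz\cdot\nabla F)(\bY_s+\rho\,\eps h_s\bz)\,d\rho,
\end{equation}
where the integral serves as the definition when $\eps h_s=0$. Let $\bV^\eps$ solve
\begin{equation}\label{eq:V}
d\bV^\eps_s=\bbeta^\eps_s(\bV^\eps_s)\,ds+\bsig^\eps_s(\bV^\eps_s)\,d\bW_s,\qquad \bV^\eps_0=\bv.
\end{equation}
The coefficients of \eqref{eq:V} vanish at $\bz=\mathbf{0}$ and inherit the Lipschitz constants of $\bbeta$ and $\bsig$. Hence there is a unique continuous solution on the closed interval $[0,t]$. Finally, set
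\begin{equation}\label{eq:A}
\bu^\eps_s=\frac1t\,\bsig^+(\bZ^\eps_s)\bV^\eps_s,\qquad
A^\eps_s=\int_0^s\bu^\eps_r\cdot d\bW_r+\int_0^s\Bigl(h_r\,c^\eps_r(\bV^\eps_r)-\frac\eps2|\bu^\eps_r|^2\Bigr)dr.
\end{equation}

\begin{proposition}[A lower bound that is exact at the query point]\label{prop:bound}
Under (A1)--(A4), for every $\bv\in\R^d$ and $\eps\in[0,1]$,
\[
p(t,\bx+\eps\bv)\ge\E\bigl[G\,e^{\eps A^\eps_t}\bigr].
\]
Equality holds for $\eps=0$, that is, $p(t,\bx)=\E[G]$.
\end{proposition}

Appendix~\ref{app:proof-bound} contains the proof.

\subsection{Probabilistic representation of the score}

The tangent process of \eqref{eq:Y} is the solution of the linear equation
\[
d\bJ_s=\nabla\bbeta(\bY_s)\bJ_s\,ds+\sum_{k=1}^m\nabla\bsig_{\cdot k}(\bY_s)\bJ_s\,dW^k_s,\qquad \bJ_0=\mathbf{I}_d.
\]
Applied to $\bv$, this is \eqref{eq:V} with $\eps=0$, so $\bV^0_s=\bJ_s\bv$. Letting $\eps\downarrow0$ in Proposition~\ref{prop:bound} leads to Theorem~2.2 of \citet{sun2026}.

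\begin{theorem}[BEL formula for the density gradient]\label{thm:bel}
Assume (A1)--(A3). At every $(t,\bx)\in(0,T]\times\R^d$ where (A4) holds,
\[
\nabla p(t,\bx)=\E[G\,\bH],
\]
with
\begin{equation}\label{eq:H}
\bH=\frac1t\int_0^t\bJ_s^\top\ba(\bY_s)^{-1}\bsig(\bY_s)\,d\bW_s+\int_0^t\frac{t-s}{t}\,\bJ_s^\top\nabla c(\bY_s)\,ds.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:proof-bel}. If $\nabla c$ is bounded, or if $c$ is bounded above, then (A4) holds at every point. When $p_0>0$ we have $G>0$, and we may divide by $p(t,\bx)=\E[G]$.

\begin{corollary}[The score as a ratio]
In the setting of Theorem~\ref{thm:bel}, if $p_0>0$, then $\mathbf{s}(t,\bx)=\E[G\,\bH]/\E[G]$.
\end{corollary}

The construction accounts for both terms of \eqref{eq:H}. To first order in $\eps$, the gap between the two paths is $\eps h_s\bJ_s\bv$. The stochastic integral compensates for the drift that closes this gap. The ordinary integral records the change in the potential across the gap, which explains the factor $(t-s)/t$.

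\section{Comparison with existing proofs}

The only convergence estimate in our proof is Lemma~\ref{lem:limit}. With $h$ replaced by $1$, the process $\bV^\eps$ is the difference quotient of $\bY$ in its starting point, and the Gronwall bound \eqref{eq:gronwall} is the usual proof that $\bJ$ is the derivative of $\bY$. Proofs that differentiate the flow therefore rely on the same bound before they begin. We list what else each method requires.

\medskip\noindent{\bf Malliavin calculus.}
\citet{sun2026} first take $p_0\in C_b^1$ and differentiate the Feynman--Kac formula under the expectation. They then express the Malliavin derivative through $\bJ$ and $\bJ^{-1}$, apply the product rule and duality, and finish by mollifying $p_0$.

\medskip\noindent{\bf The martingale argument.}
\citet[Section~2]{elworthy1994} combine It\^o's formula and isometry with the Markov and cocycle properties of the flow. Their formula~(11) is stated for differentiable data and a potential bounded above, and it takes differentiation under the expectation as a hypothesis. To reach Theorem~\ref{thm:bel} this way, one must verify that hypothesis, approximate $p_0$, and prove that the gradients of the approximating solutions converge.

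\medskip\noindent{\bf Local martingales.}
The method of \citet{thalmaier1997} and \citet{thompson2019} derives a second local martingale, for the gradient of the solution along the path. That process has no sign, so taking its expectation requires either a gradient bound or an adapted cutoff that vanishes before the path leaves a compact set. For example, \citet[Section~2]{li2018} use third derivatives of the solution, a separately proved gradient bound, and an approximation of the data and the potential.

\medskip\noindent{\bf Coupling by change of measure.}
This method proves the analogue of Proposition~\ref{prop:bound} with equality and then differentiates it. It needs Girsanov's theorem, the martingale property of the exponential, and uniform integrability of its difference quotients. For additive noise, the last two are Lemmas~2.3 and~2.4 of \citet{guillin2012}. The two inequalities in \eqref{eq:idea} take the place of these two lemmas.

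\section{Conclusion}

The BEL representation is the first-order condition for a lower bound that touches the density at the query point. Seen this way, it requires no control of $\nabla p$ along paths and no derivative of the payoff, so continuous initial data are no harder than smooth data. The argument uses only that $p$ is a nonnegative classical solution of \eqref{eq:fpe} with polynomial growth, and thus also applies on the torus by periodic extension. As in \citet{sun2026}, the smoothness of $p$ for $t>0$ is part of the setting and is not a conclusion.

\appendix

\section{Probability preliminaries}

\subsection{Standing assumptions}\label{app:assumptions}

All bounds are uniform over times in $[0,T]$. The letter $K$ denotes a finite constant that is independent of $\eps$ and may change from line to line.

\paragraph{(A1) Coefficients.}
The functions $\bbeta,\bsig,c$ are measurable, continuously differentiable in space, and bounded at the spatial origin. The gradients $\nabla\bbeta$ and $\nabla\bsig$ are bounded, and $\nabla c$ grows at most polynomially.

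\paragraph{(A2) Ellipticity.}
We have $\lambda\mathbf{I}_d\le\ba\le\Lambda\mathbf{I}_d$ for some $0<\lambda\le\Lambda<\infty$. In particular, $\bsig^+$ is bounded and continuous in space.

\paragraph{(A3) Density.}
The initial density $p_0$ is bounded and continuous. The density $p$ is a classical solution of \eqref{eq:fpe}: it is continuous on $[0,T]\times\R^d$, is $C^{1,2}$ on $(0,T]\times\R^d$, and grows at most polynomially.

\paragraph{(A4) Exponential weight.}
At the query point, $\sup_{s\le t}\E[e^{2C_s}]<\infty$.

\paragraph{Relation to the original hypotheses.}
\citet{sun2026} ask for ``sufficient boundedness and integrability'' of the coefficients, and (A1) makes this precise. The bounds on $\nabla\bbeta$ and $\nabla\bsig$ are stated in their Appendix~A.2, and we allow $c$ and $\nabla c$ to be unbounded. The next two remarks concern only the matching of hypotheses and are not used in the proofs.

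First, their condition on the exponential weight is printed as $\E[e^{2c(\bX_t)}]<\infty$ for all $t$, while their proof uses integrability of $e^{C_t}$. We have stated (A4) for the latter quantity. It holds automatically if $c(\by)\le K(1+|\by|)$, and in particular if $\nabla c$ is bounded. Indeed, Gronwall's inequality gives $\sup_s|\bY_s|\le K(1+\sup_s|\int_0^s\bsig(\bY_r)\,d\bW_r|)$, and the right side has Gaussian tails because $\bsig$ is bounded.

Second, (A3) describes the class of solutions in the Feynman--Kac theorem that they invoke \citep[Theorem~5.7.6]{karatzas1991}. Its growth clause is no restriction, since $p$ is in fact bounded. To see this, we use the following upper bound \citep[Theorem~1.2(i) and (1.13)]{menozzi2021}. Suppose that an SDE has a bounded, uniformly elliptic, spatially H\"older diffusion coefficient, and a measurable drift with $|\mathbf{f}(t,\mathbf{0})|\le K$ and $|\mathbf{f}(t,\by)-\mathbf{f}(t,\bz)|\le K(1\vee|\by-\bz|)$. Then its transition density from $(0,\by)$ to $(t,\bx)$, for $t\le T$, is at most
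\[
Kt^{-d/2}\exp\bigl(-|\by-\theta_t(\bx)|^2/(Kt)\bigr),
\]
where $\theta_t$ is the backward flow of the mollified drift. This applies to $\bX$, written with diffusion coefficient $\ba^{1/2}$, because $\mathbf{f}+\bbeta$ is bounded by (A1) and (A2). Integrating against $p_0(\by)\,d\by$ gives $p\le K\|p_0\|_\infty$.

\subsection{Convergence to the tangent process}

\begin{lemma}\label{lem:limit}
Under (A1) and (A2), $A^\eps_t\to\bv\cdot\bH$ in $L^2(\mathbb{P})$ as $\eps\downarrow0$.
\end{lemma}

\begin{proof}
Since $\bV^0=\bJ\bv$ and $\bZ^0=\bY$, comparing \eqref{eq:A} with \eqref{eq:H} gives $A^0_t=\bv\cdot\bH$.

The coefficients of \eqref{eq:Y} and \eqref{eq:V} are Lipschitz and of linear growth, uniformly in $\eps$. By the standard moment bound for such equations, $\sup_s|\bY_s|$ and $\sup_s|\bV^\eps_s|$ are bounded in $L^q$ for every $q<\infty$, uniformly in $\eps$. Subtract the equations for $\bV^\eps$ and $\bV^0$. The It\^o isometry and Gronwall's inequality give
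\begin{equation}\label{eq:gronwall}
\sup_{s\le t}\E|\bV^\eps_s-\bV^0_s|^2\le K\sum_{F\in\{\bbeta,\bsig\}}\E\int_0^t\bigl|F^\eps_s(\bV^0_s)-F^0_s(\bV^0_s)\bigr|^2ds.
\end{equation}
By \eqref{eq:quotient}, the integrand tends to zero pointwise and is at most $K|\bV^0_s|^2$. So the right side tends to zero.

Because $\bsig^+$ and $\nabla c$ are continuous in space, it follows that $\bu^\eps\to\bu^0$ and $c^\eps(\bV^\eps)\to c^0(\bV^0)$ in measure on $[0,t]\times\Omega$. Both families are bounded in $L^4([0,t]\times\Omega)$, since $\bsig^+$ is bounded and $\nabla c$ grows polynomially. Hence both converge in $L^2([0,t]\times\Omega)$, and $\eps|\bu^\eps|^2\to0$ in that space. The It\^o isometry applied to \eqref{eq:A} now gives $A^\eps_t\to A^0_t$ in $L^2(\mathbb{P})$.
\end{proof}

\section{Proofs of the results}

\subsection{Proof of Proposition~\ref{prop:bound}}\label{app:proof-bound}

\begin{proof}
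Drop the superscript $\eps$ from the processes and put $L_s=e^{C_s+\eps A_s}$. By \eqref{eq:quotient}, we have $F(\bY_s)+\eps h_sF^\eps_s(\bV_s)=F(\bZ_s)$ for $F\in\{\bbeta,\bsig,c\}$. Together with $h'_s=-1/t$ and $\bV_s/t=\bsig(\bZ_s)\bu_s$, this gives
\[
d\bZ_s=\bbeta(\bZ_s)\,ds+\bsig(\bZ_s)\bigl(d\bW_s-\eps\bu_s\,ds\bigr),\qquad
dL_s=L_s\bigl(c(\bZ_s)\,ds+\eps\bu_s\cdot d\bW_s\bigr).
\]
The process $M_s=L_s\,p(t-s,\bZ_s)$ is nonnegative and continuous on $[0,t]$. Since $\bZ_0=\bx+\eps\bv$ and $\bZ_t=\bY_t$,
\[
M_0=p(t,\bx+\eps\bv),\qquad M_t=G\,e^{\eps A_t}.
\]
For $s<t$, It\^o's formula shows that the drift of $M$ is
\[
L_s\Bigl[\bigl(-\partial_tp+\bbeta\cdot\nabla p+\tfrac12\operatorname{tr}(\ba\nabla^2p)+c\,p\bigr)-\eps\,\nabla p\cdot\bsig\bu_s+\eps\,\nabla p\cdot\bsig\bu_s\Bigr],
\]
with all functions evaluated at $(t-s,\bZ_s)$. The last term is the covariation of the two factors of $M$. By \eqref{eq:fpe} the drift vanishes, so $M$ is a local martingale on $[0,t)$. Choose localizing times $\tau_n<t$ with $\tau_n\uparrow t$. Then $\E[M_{\tau_n}]=M_0$, and Fatou's lemma gives $\E[M_t]\le M_0$. This is the claimed inequality.

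For $\eps=0$, write $e^{C_s}=1+\int_0^sc(\bY_r)e^{C_r}dr$. The polynomial growth of $p$ and $c$ yields
\[
\sup_{s\le t}M_s\le K\Bigl(1+\sup_{s\le t}|\bY_s|\Bigr)^K\Bigl(1+\int_0^te^{C_r}dr\Bigr),
\]
which is integrable by (A4) and the Cauchy--Schwarz inequality. Dominated convergence then replaces Fatou's lemma and gives equality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bel}}\label{app:proof-bel}

\begin{proof}
The payoff $G$ is nonnegative, and it lies in $L^2$ by (A3) and (A4). For $\eps\in(0,1]$, Proposition~\ref{prop:bound} and $e^z\ge1+z$ give
\[
\frac{p(t,\bx+\eps\bv)-p(t,\bx)}{\eps}\;\ge\;\E\Bigl[G\,\frac{e^{\eps A^\eps_t}-1}{\eps}\Bigr]\;\ge\;\E\bigl[G\,A^\eps_t\bigr].
\]
Let $\eps\downarrow0$. By Lemma~\ref{lem:limit},
\[
\bv\cdot\nabla p(t,\bx)\ge\bv\cdot\E[G\,\bH].
\]
This holds for every $\bv\in\R^d$, and neither $G$ nor $\bH$ depends on $\bv$. Replacing $\bv$ by $-\bv$ gives the reverse inequality, so $\nabla p(t,\bx)=\E[G\,\bH]$.
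\end{proof}

\end{document}
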